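\documentclass[twocolumn,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}

\title{A Short Proof of Equilibration for Coordinating Imitation and Best-Response Dynamics on Sparse Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network game, an \emph{imitator} adopts the strategy of its highest-earning neighbor, whereas a \emph{best-responder} adopts the strategy that pays most against its neighbors. Suppose that there are two strategies and that, for each agent, any match with a neighbor pays more than any mismatch. Suppose also that the agents update one at a time, each infinitely often. Hasheminejad and Ramazi showed that a mixed population then equilibrates on every \emph{sparse tree}, that is, a tree whose nodes of degree three or more are at least three edges apart. Their proof passes through linear graphs and starlikes. We give a short, direct proof by counting how often an agent switches toward and away from each neighbor. The proof needs only that no two nodes of degree three or more in the tree are adjacent. A ten-agent tree with one adjacent pair shows that, in the same model, this condition cannot be dropped.
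\end{abstract}

\emph{Keywords.} Network games, imitation, best-response, coordination, equilibration, trees.

\section{Introduction}
Evolutionary game theory describes a population by the payoffs that its members earn from one another and the rules by which they revise their strategies \cite{survey}. Two standard rules are \emph{best response}, which looks at what the neighbors play, and \emph{imitation}, which looks at what they earn. A basic question for either rule is whether the revisions come to an end.

For two-strategy coordination games with asynchronous updates, they do in networks of best-responders \cite{pnas}. They also do in networks of imitators who gain from being matched and who include themselves in the comparison of earnings \cite{lower}. Mixed networks can be driven to an equilibrium by a suitable activation sequence, and so reach one almost surely under uniformly random activation \cite{sakhaei}. Hasheminejad and Ramazi \cite[Theorem~3.1]{HR} obtained equilibration of mixed networks under \emph{every} persistent activation sequence, provided that the network is a sparse tree. They track maximal runs of agents with the same strategy, called sections, first on linear graphs, then on starlikes, and finally on sparse trees. This takes six lemmas and two propositions, with a nested case analysis at the branching agent. They left other trees and general graphs open. We know of no other proof of their theorem.

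We prove the theorem with one identity and one lemma. Over a stretch of time in which the state returns to where it began, say that an agent \emph{follows} a neighbor if it switches to that neighbor's strategy more often than away from it. Two agents cannot follow each other. On a sparse tree, however, whoever is followed must follow someone, so nobody follows anybody. What remains is ruled out by looking at the highest utility ever copied. No special networks need to be treated first, and no earlier result is used. The proof covers all trees without adjacent branching agents. A separate example shows that the conclusion fails for general trees in the model of \cite{HR}.

Several ingredients have precedents. From \cite{HR} we take the reduction to a repeating trajectory and the choice of the best-paid neighbor that an imitator ever copies. In particular, Case~2 of our lemma adapts Statement~1 in the proof of their Proposition~3, and a followed neighbor plays the part of their ``special agent.'' Summing an antisymmetric edge quantity over a period goes back to the work of Goles and Olivos on threshold networks \cite{goles}. Tracking the highest utility is, as we recall, also the idea behind the result for imitators in \cite{lower}. Our contribution is to see that a single edge count handles both update rules and makes the analysis of sections unnecessary.

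\section{Model}
We use the model of \cite{HR}. The agents $1,\ldots,n$ are the nodes of a simple undirected graph, and $\N_i$ is the set of neighbors of agent $i$, with $i\notin\N_i$. A \emph{state} $\x\in\{\A,\B\}^n$ lists the agents' strategies. Agent $i$ has a payoff matrix
\begin{equation}\label{eq_payoff}
 \bm{\pi}^i=\begin{bmatrix}R_i&S_i\\T_i&P_i\end{bmatrix},\
 \min\{R_i,P_i\}>\max\{S_i,T_i\},
\end{equation}
with rows and columns ordered $\A,\B$, and earns the \emph{utility} $u_i(\x)=\sum_{j\in\N_i}\bm{\pi}^i_{x_i,x_j}$. We abbreviate $u_i(\x(t))$ to $u_i(t)$.

At each time $t=0,1,\ldots$, an \emph{activation sequence} names one agent $i$, and the others keep their strategies. If $i$ is a \emph{best-responder}, then $x_i(t+1)$ is the strategy that maximizes its utility against its neighbors' strategies at time $t$. If $i$ is an \emph{imitator}, it \emph{copies} a neighbor $k$ with the largest utility $u_k(t)$, so that $x_i(t+1)=x_k(t)$. Under either rule, agent $i$ keeps its strategy if both strategies attain the maximum, or if it has no neighbors. These are the \emph{coordinating best-response and imitation dynamics}.

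The activation sequence is \emph{persistent} if it names every agent infinitely often. An \emph{equilibrium} is a state that no activation changes, and the network \emph{equilibrates} if it reaches one in finite time.

Agent $i$ \emph{switches at time $t$} if $x_i(t+1)\ne x_i(t)$. It then \emph{joins} the neighbors who play its new strategy and \emph{leaves} the others. Three facts are immediate from the definitions.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} For a given strategy of agent $k$, its utility is a strictly increasing function of the number of neighbors who agree with it. This is because $R_k>S_k$ and $P_k>T_k$.
\item\label{F2} A switching agent joins at least one neighbor. Indeed, an agent who agrees with all of its neighbors has no other strategy to copy, and is already best-responding because $R_i>T_i$ and $P_i>S_i$.
\item\label{F3} If an imitator switches at time $t$, the neighbor it copies earns strictly more at time $t$ than any neighbor it leaves. Strictness comes from the tie rule.
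\end{enumerate}

\section{Equilibration results}
An agent is \emph{branching} if it has at least three neighbors. A tree is \emph{sparse} if any two of its branching agents are at distance at least three. The following statement contains \cite[Theorem~3.1]{HR} and also allows distance two.

\begin{theorem}[Sparse tree]\label{th_main}
Let the network be a sparse tree or, more generally, a tree with no two adjacent branching agents. Then the coordinating best-response and imitation dynamics equilibrate from every initial state and under every persistent activation sequence.
\end{theorem}

We first define followers on an arbitrary network, then prove the theorem, and finally show what can go wrong on denser trees.

\subsection{Followers}
Suppose that a network does not equilibrate under some persistent activation sequence. Then there are infinitely many switches, since by persistence a state that is kept forever is an equilibrium. As there are finitely many states, two switching times $t_0<t_1$ satisfy
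\[
 \x(t_0)=\x(t_1).
\]
Fix the \emph{window} $\W=\{t_0,\ldots,t_1-1\}$. Until the theorem is proved, only switches at times in $\W$ are counted. There is at least one, and every agent switches as often from $\A$ to $\B$ as from $\B$ to $\A$.

\begin{definition}[Follower]
For neighbors $i$ and $j$, let $f_{ij}$ be the number of times $i$ joins $j$ minus the number of times $i$ leaves $j$. Agent $i$ \emph{follows} $j$ if $f_{ij}>0$.
\end{definition}

Agents $i$ and $j$ pass from disagreement to agreement exactly when one joins the other, and back exactly when one leaves the other. They end the window as they began it, so
\begin{equation}\label{eq_anti}
 f_{ij}+f_{ji}=0.
\end{equation}

\begin{definition}[Role model]
The \emph{record} $m_i$ of a switching imitator $i$ is the largest value of $u_k(t)$ over all times $t\in\W$ at which $i$ switches, where $k$ is the neighbor copied at time $t$. Fix a time $\tau_i$ and a copied neighbor that attain the record, and call this neighbor the \emph{role model} of $i$.
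\end{definition}

\begin{lemma}\label{lem_follow}
A switching agent follows some neighbor, unless it is an imitator whose role model is branching.
\end{lemma}
\begin{proof}
Let $i$ be a switching agent.

\emph{Case 1. Agent $i$ is a best-responder.}
Identify $\A$ with $+1$ and $\B$ with $-1$. The advantage to $i$ of playing $\A$ rather than $\B$ is $\alpha\sum_{j\in\N_i}x_j+\beta$, where $\alpha=(R_i-T_i+P_i-S_i)/2>0$ and $\beta$ does not depend on the state. So whenever $i$ switches at a time $t$,
\[
 \alpha\sum_{j\in\N_i}x_i(t+1)x_j(t)+\beta x_i(t+1)>0.
\]
Here $x_i(t+1)x_j(t)$ is $1$ if $i$ joins $j$ and $-1$ if $i$ leaves $j$. Sum over the switches of $i$. The terms with $\beta$ cancel, as $i$ switches equally often in each direction. Thus $\alpha\sum_{j\in\N_i}f_{ij}>0$, and some $f_{ij}$ is positive.

\emph{Case 2. Agent $i$ is an imitator whose role model $k$ has at most two neighbors.}
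Say $k$ plays $\A$ at time $\tau_i$. At that time it earns $m_i$ and disagrees with $i$, so it agrees with at most one neighbor. By \ref{F1}, it therefore earns at least $m_i$ whenever both $i$ and $k$ play $\A$. Agent $i$ cannot switch at such a time, since by \ref{F3} it would exceed its record. Hence every switch of $i$ from $\A$ to $\B$ joins $k$. These are half of the switches of $i$, and the switch to $\A$ at time $\tau_i$ joins $k$ as well. So $f_{ik}>0$.
\end{proof}

\subsection{Sparse trees}
The idea is that a chain of followers could neither stop nor turn back, so a tree has no followers. The lemma then leaves only imitators whose role models never switch.

\begin{proof}[Proof of Theorem~\ref{th_main}]
Assume the contrary, and fix a window as above. The neighbors of a branching agent are not branching, so Lemma~\ref{lem_follow} gives:
\begin{itemize}
\item[$(*)$] A branching agent who switches follows some neighbor.
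\end{itemize}

\emph{Step 1. Nobody follows anybody.}
Suppose that $i$ follows $j$. By \eqref{eq_anti}, $f_{ji}<0$, so $j$ switches and does not follow $i$. We claim that $j$ follows another neighbor. If $j$ is branching, this is $(*)$. Otherwise, by \ref{F2}, each switch of $j$ joins at least one neighbor and so leaves at most one. Then $\sum_{k\in\N_j}f_{jk}\ge0$, and since $f_{ji}<0$, another term is positive. Repeating the claim yields an infinite walk that never immediately retraces an edge. A finite tree has no such walk.

\emph{Step 2. The largest record is exceeded.}
By Step~1 and Lemma~\ref{lem_follow}, all switching agents are imitators with branching role models. Let $i$ be one with the largest record, and let $k$ be its role model. By Step~1 and $(*)$, agent $k$ does not switch. When $i$ joins $k$ at time $\tau_i$, the utility of $k$ rises from $m_i$ to a larger value, by \ref{F1}. As $u_k(t_0)=u_k(t_1)$, there is also a time $t\in\W$ with
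\[
 u_k(t)>m_i\ge u_k(t+1).
\]
By \ref{F1}, some neighbor $j$ leaves $k$ at time $t$. Agent $j$ switches and so is an imitator. Now \ref{F3} gives $m_j>u_k(t)>m_i$, contradicting the choice of $i$.
\end{proof}

\subsection{Dense trees}
Whether all trees, or all graphs, equilibrate was left open in \cite{HR}. The answer is negative, and the distance two allowed by Theorem~\ref{th_main} cannot be lowered to one.

\begin{proposition}[Dense tree]\label{prop_dense}
There is a tree of ten agents, with exactly two branching agents, on which the coordinating best-response and imitation dynamics fail to equilibrate for some payoff matrices satisfying \eqref{eq_payoff}, assignment of update rules, initial state, and persistent activation sequence.
\end{proposition}
\begin{proof}
Take the path $9,7,1,2,8,10$. Attach leaves $3,4$ to agent $1$ and leaves $5,6$ to agent $2$. Agents $1$ and $2$ are imitators and the rest are best-responders. Let
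\[
 \bm{\pi}^7=\bm{\pi}^8=\begin{bmatrix}4&2\\0&3\end{bmatrix},\qquad
 \bm{\pi}^i=\begin{bmatrix}5&0\\0&5\end{bmatrix}
\]
for all other $i$. Initially, agents $1,3,4$ play $\B$ and the rest play $\A$.

Agents $7$ and $9$ never switch, since $\A$ is the strict best response of each while the other plays $\A$. The same holds for agents $8$ and $10$. Activate the agents in the order $2,1,3,4,\ldots,10$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The neighbors $1,5,6,8$ of agent $2$ earn $10,5,5,8$, respectively. So agent $2$ copies agent $1$ and switches to $\B$.
\item The neighbors $2,3,4,7$ of agent $1$ now earn $5,5,5,6$. So agent $1$ copies agent $7$ and switches to $\A$.
\item Leaves $3,4$ switch to $\A$, and leaves $5,6$ switch to $\B$.
\end{enumerate}
Now exactly agents $2,5,6$ play $\B$, which is the mirror image of the initial state. By symmetry, the order $1,2,3,\ldots,10$ restores the initial state. Alternating the two orders gives a persistent sequence with infinitely many switches.
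\end{proof}

\begin{remark}\label{rem_self}
In \cite{sakhaei,control}, an imitator includes itself among the agents it compares. Facts \ref{F1}--\ref{F3} still hold for that rule, and the proof of Theorem~\ref{th_main} applies unchanged. The example in Proposition~\ref{prop_dense} relies on the rule of \cite{HR}, because in (ii) agent $1$ earns more than the neighbor it copies.
\end{remark}

\section{Conclusion}
Counting joins and leaves on each edge gives a short proof that coordinating imitators and best-responders equilibrate on sparse trees under persistent activation. The network enters the proof in only two ways: a branching agent has no branching neighbor, and a walk that does not turn back must end. The theorem therefore extends to trees whose branching agents are at distance at least two, and in the model of \cite{HR} it can fail at distance one. We have not determined whether all trees equilibrate when imitators also take their own utility into account.

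\end{document}
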